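# A Short Proof of Local Newton Convergence for Small-Residual Boundary Control of the Planar Navier–Stokes System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hinze and Kunisch proved a second order sufficient condition, and local quadratic convergence of Newton's method, for Dirichlet boundary control of the two-dimensional instationary Navier–Stokes system. Their theorem concerns costs with locally Lipschitz second derivatives. At the minimizer, the state costs must have semidefinite Hessians and small gradients, and the control cost must have a coercive Hessian. We give a short proof under the same hypotheses, making explicit that states are continuous in time with values in $L^2$. The state equation becomes a quadratic equation in $L^4$ of space-time, and its linearization is inverted as a finite block triangular matrix. The only results on partial differential equations quoted for this proof are the solvability of the Stokes system with zero boundary values and Ladyzhenskaya's inequality.

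## 1 Introduction and Preliminaries

This note concerns the problem

$$\text{minimize}\quad J_1(y)+J_2(y(T))+J_3(u)$$

subject to

$$
(NS)\qquad
\begin{cases}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0 &\text{in } Q=(0,T)\times\Omega,\\
y=Bu &\text{on } \Sigma=(0,T)\times\partial\Omega,\\
y(0)=y_0 &\text{in } \Omega.
\end{cases}
$$

Here $\nu,T>0$, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, and $u$ ranges over a closed affine subspace of a Hilbert space.

The main theorem of Hinze and Kunisch [HK2, Theorems 4.1 and 4.3] applies to a minimizer at which $J_1''$ and $J_2''$ are positive semidefinite, $J_3''$ is coercive, and $J_1'$ and $J_2'$ are small. It asserts that the reduced Hessian is coercive nearby, that the minimizer is locally unique, and that Newton's method converges to it locally at a quadratic rate.

Almost all the work lies in showing that the state depends smoothly on the control. In [HK2] this takes three steps:

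- an existence and uniqueness theory for a perturbed Navier–Stokes system;
- the differentiation of a state operator with eight terms;
- a separate existence theory for the linearized system, whose proof is referred to [HK1].

Let us comment on related work. A similar scheme is used for mixed boundary conditions in [GMT]. The sensitivity analysis for rough forces in [CK] and the one for stochastic Dirichlet control in [PNU] rest on Galerkin approximation and energy estimates. Second order conditions with control constraints are treated in [TW].

Our proof replaces the three steps by one elementary lemma on triangular operators and the inverse function theorem. The lemma gives solvability of the linearized system as well as uniqueness, local existence and smoothness for the nonlinear one. Beyond the quoted theorem on the Stokes system, there is no approximation scheme, no compactness argument and no energy estimate for the linearized system. Gronwall's lemma occurs once, in Proposition 1.3, to show that *every* control has a state. The main theorem is local and does not depend on that proposition.

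The ingredients have well known antecedents. The Navier–Stokes system was treated as a quadratic integral equation in [FK], and Lebesgue solution classes with nonhomogeneous boundary values are studied in [FKS], among others. Parabolic solution operators are viewed as diffeomorphisms in [K]. In the whole space, the linearized integral equation at a large solution is inverted in [ADT]. Cutting time into intervals on which a critical norm is small is a standard device; see [GIP], and the proof of [CK, Theorem 2.9] for smallness in $L^4$. The final estimate of the Hessian is that of [HK2], and the Newton estimate is classical. The contribution of this note is the reduction of the control theorem to Lemma 1.1.

The rest of this section treats the quadratic equation, and Section 2 reduces the control problem to it. Section 3 computes derivatives. Its second half, which is not needed afterwards, shows that the same lemma yields boundary formulas for the gradient and the Hessian when $\partial\Omega$ is $C^2$ and the derivatives of the costs are regular enough. Section 4 proves the main theorem.

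We turn to notation. Let

$$\mathbb V=\{v\in H^1(\Omega)^2:\operatorname{div}v=0\},\qquad V=\mathbb V\cap H^1_0(\Omega)^2,$$

and let $\mathbb H$ and $H$ be their closures in $L^2(\Omega)^2$. We write $L^2(V)$ for $L^2(0,T;V)$, $C(H)$ for $C([0,T];H)$, and so on. The $L^2$ products over $\Omega$, $Q$, $\Sigma$ are $(\cdot,\cdot)$, $(\cdot,\cdot)_Q$, $(\cdot,\cdot)_\Sigma$. The norm of $L^2(\Omega)$ is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ pairs $L^2(V^*)$ with $L^2(V)$. Put

$$\mathbb W=\{y\in L^2(\mathbb V)\cap C(\mathbb H):y_t\in L^2(V^*)\},\qquad W=\{z\in L^2(V):z_t\in L^2(V^*)\}.$$

The space $\mathbb W$ is a Banach space with norm $|y|_{L^2(\mathbb V)}+|y|_{C(\mathbb H)}+|y_t|_{L^2(V^*)}$; see Remark 2.2 on this definition. The lateral trace $\tau:\mathbb W\to L^2(\Sigma)^2$ is bounded, and so is the operator $\mathcal S:\mathbb W\to L^2(V^*)$ given by

$$\langle\mathcal Sy,\phi\rangle=\langle y_t,\phi\rangle+\nu(\nabla y,\nabla\phi)_Q .$$

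We use two classical facts.

**(F1)** [T, Chapter III, Lemma 1.2 and Theorem 1.1]. For every $T>0$, the space $W$ embeds continuously in $C(H)$, its elements satisfy $\frac{d}{dt}|z|^2=2\langle z_t,z\rangle_{V^*,V}$, and $z\mapsto(\mathcal Sz,z(0))$ is an isomorphism of $W$ onto $L^2(V^*)\times H$.

**(F2)** [LU, Chapter 2]. For $v\in H^1(\Omega)$ one has $|v|_{L^4}^2\le C|v|\,|v|_{H^1}$. Hence $L^\infty(L^2(\Omega))\cap L^2(H^1(\Omega))$ embeds continuously in $L^4(Q)$.

By (F1), $W$ is the kernel of $\tau$ in $\mathbb W$, and we give it the norm of $\mathbb W$. By (F2), $\mathbb W$ embeds continuously in

$$X=L^4(Q)^2 .$$

The symbol $\|\cdot\|$ denotes $L^4(Q)$ norms and the associated operator norms. For a time interval $I$, we write $1_I$ for multiplication by its indicator function.

**Lemma 1.1.** *Let $Z=L^4(Q)^d$, $a\in X$, $c>0$ and $K\in\mathcal L(Z)$. Suppose that for every interval $I\subset[0,T]$ and every $g\in Z$ with $g=1_Ig$,*

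$$Kg\ \text{ vanishes to the left of } I,\qquad \|Kg\|\le c\,\|1_Ia\|\,\|g\|. \tag{1}$$

*Then $\mathrm{Id}-K$ is invertible and $\|(\mathrm{Id}-K)^{-1}\|\le M(c\|a\|)$, where $M$ is a universal nondecreasing function.*

*Proof.* Put $s=c\|a\|$ and $m=\lfloor(2s)^4\rfloor+1$. Cut $[0,T]$ into consecutive intervals $I_1,\dots,I_m$ with $\|1_{I_j}a\|^4=\|a\|^4/m$. Then $c\|1_{I_j}a\|\le\frac12$. By (1), $K$ is block lower triangular:

$$K=K_0+K_1,\qquad K_0=\sum_j1_{I_j}K1_{I_j},\qquad K_1=\sum_{i>j}1_{I_i}K1_{I_j}.$$

Fourth powers of norms add over the intervals, so $\|K_0\|\le\frac12$. Hence $R=(\mathrm{Id}-K_0)^{-1}$ exists, is block diagonal, and has norm at most $2$. The operator $RK_1$ is strictly lower triangular, so $(RK_1)^m=0$. From $\mathrm{Id}-K=(\mathrm{Id}-K_0)(\mathrm{Id}-RK_1)$ we get

$$(\mathrm{Id}-K)^{-1}=\sum_{k=0}^{m-1}(RK_1)^kR .$$

Since $\|K_1\|\le s+\frac12$, we may take $M(s)=2m(2s+1)^m$. $\square$

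Let $D(\phi)=\frac12(\nabla\phi+\nabla\phi^T)$. Integration by parts gives

$$((y\cdot\nabla)y,\phi)=-(D(\phi)y,y)\qquad\text{for } y\in\mathbb V,\ \phi\in V. \tag{2}$$

For $a,b\in X$, Hölder's inequality gives $|(D(\phi)a,b)_Q|\le\|a\|\|b\||\phi|_{L^2(V)}$. By (F1) there is a unique $N(a,b)\in W$ with

$$\langle\mathcal SN(a,b),\phi\rangle=(D(\phi)a,b)_Q\quad\text{for all }\phi\in L^2(V),\qquad N(a,b)(0)=0. \tag{3}$$

The map $N$ is bilinear and symmetric. We fix a constant $c=c(\nu,\Omega,T)>0$ such that

$$\max\{\|2N(a,b)\|,\ |2N(a,b)|_W\}\le c\,\|a\|\,\|b\|. \tag{4}$$

**Theorem 1.2.** *The map $\Phi(y)=y-N(y,y)$ is a $C^\infty$ diffeomorphism of $X$ onto an open subset of $X$, and*

$$\|\Phi'(a)^{-1}\|\le M(c\|a\|)\qquad\text{for all } a\in X. \tag{5}$$

*Proof.* The map $\Phi$ is a continuous polynomial, with $\Phi'(a)=\mathrm{Id}-2N(a,\cdot)$. Let $g=1_Ig$. Then $N(a,g)=N(1_Ia,g)$ by (3). This function vanishes to the left of $I$, by uniqueness in (F1) on the shorter time interval. Together with (4), this is (1) for $K=2N(a,\cdot)$. So $\Phi'(a)$ is invertible and (5) holds.

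Since $\Phi$ is quadratic,

$$\Phi(a)-\Phi(b)=\Phi'\Big(\frac{a+b}{2}\Big)(a-b). \tag{6}$$

Thus $\Phi$ is injective, and the inverse function theorem finishes the proof. $\square$

**Proposition 1.3.** *The range of $\Phi$ is all of $X$.*

*Proof.* Let $f=\Phi(y)$ and $z=y-f=N(y,y)\in W$. We test (3) with $z$. Since $(D(z)z,z)=0$ by (2), (F2) and Poincaré's inequality give

$$\tfrac12\tfrac{d}{dt}|z|^2+\nu|\nabla z|^2=(D(z)f,f+2z)\le|f|_{L^4}^2|\nabla z|+C|f|_{L^4}|z|^{1/2}|\nabla z|^{3/2}$$

for almost every $t$. By Young's inequality,

$$\tfrac{d}{dt}|z|^2+\nu|\nabla z|^2\le C|f|_{L^4}^4(1+|z|^2).$$

Gronwall's lemma yields $|z(t)|^2+\nu\int_0^t|\nabla z|^2\le\exp(C\|f\|^4)$. By (F2), bounded sets therefore have bounded preimages under $\Phi$.

If $\Phi(y_k)$ converges, then $(y_k)$ is bounded, and hence is a Cauchy sequence by (5) and (6). So the range of $\Phi$ is closed. It is also open and nonempty, and thus equals $X$. $\square$

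## 2 The Control Problem

Let $U$ be a Hilbert space, $U_0\subset U$ a closed subspace, $u_0\in U$ and $\overline U=u_0+U_0$. Let $y_0\in\mathbb H$ and $B\in\mathcal L(U,L^2(\Sigma)^2)$. The following assumptions are in force from now on.

**(A1)** For each $u\in\overline U$ there is $\varphi\in\mathbb W$ with $\tau\varphi=Bu$ and $y_0-\varphi(0)\in H$.

**(A2)** The functionals $J_1:L^2(\mathbb V)\to\mathbb R$, $J_2:\mathbb H\to\mathbb R$ and $J_3:U\to\mathbb R$ are of class $C^2$, and their second derivatives are locally Lipschitz.

With $j(y)=J_1(y)+J_2(y(T))$, the problem is

$$(P)\qquad \min\ j(y)+J_3(u)\quad\text{over }(y,u)\in\mathbb W\times\overline U,$$

subject to the weak form of $(NS)$:

$$\mathcal Sy+(y\cdot\nabla)y=0\ \text{ in }L^2(V^*),\qquad\tau y=Bu,\qquad y(0)=y_0. \tag{7}$$

**Proposition 2.1.** *There is a continuous affine map $y_L:\overline U\to\mathbb W$ such that $y\in\mathbb W$ solves (7) if and only if*

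$$y=y_L(u)+N(y,y). \tag{8}$$

*Every solution $y\in X$ of (8) lies in $\mathbb W$. Consequently (7) has the unique solution $y(u)=\Phi^{-1}(y_L(u))$.*

*Proof.* Take $\varphi$ from (A1), and let $z\in W$ solve $\mathcal Sz=-\mathcal S\varphi$, $z(0)=y_0-\varphi(0)$. Then $y_L(u)=\varphi+z$ satisfies

$$\mathcal Sy_L=0,\qquad\tau y_L=Bu,\qquad y_L(0)=y_0,$$

and by (F1) no other element of $\mathbb W$ does. For $v\in U_0$, the difference $Lv=y_L(u_0+v)-y_L(u_0)$ is likewise characterized by

$$\mathcal SLv=0,\qquad\tau Lv=Bv,\qquad(Lv)(0)=0. \tag{9}$$

So $L:U_0\to\mathbb W$ is linear with closed graph, and hence bounded.

By (2) and (3), $y\in\mathbb W$ solves (7) exactly when $y-y_L(u)=N(y,y)$. The right side of (8) belongs to $\mathbb W$ for every $y\in X$. Theorem 1.2 and Proposition 1.3 give the last assertion. $\square$

Without Proposition 1.3, $y(u)$ would be defined on the set of controls that have a state. That set is open in $\overline U$ by Theorem 1.2, which is all that Section 4 needs.

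**Remark 2.2.** In [HK2] the condition $y\in C(\mathbb H)$ is not part of the definition of $\mathbb W$. It is stated as an embedding and used throughout, in particular to give meaning to $y(0)$ and $y(T)$. It has to be imposed when $y_t$ is read only in $V^*$. Indeed, Serrin's fields $\alpha(t)\nabla q(x)$, with $q$ a harmonic polynomial, have time derivative zero in $V^*$ for every $\alpha\in L^2(0,T)$; see [S], and compare [R].

With this understood, (A1) follows from condition (14) of [HK2], with $\varphi$ the extension $\widetilde{Bu}$ used there. Moreover, (A1) is necessary for every control to have a state in $\mathbb W$, since the state itself can serve as $\varphi$. The further assumptions on the $J_i$ in [HK2] serve to produce a minimizer. The main theorem starts from a given minimizer, so we omit them.

## 3 Derivatives of the State and of the Cost

Derivatives with respect to $u\in\overline U$ are taken in directions from $U_0$. Let $\ell$ be the norm of $L:U_0\to X$, and set

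$$\Gamma(r)=c\,\ell^2M(cr)^2\big(1+c\,rM(cr)\big).$$

This nondecreasing function depends only on $\nu$, $\Omega$, $T$ and $\ell$. It does not depend on the cost.

**Proposition 3.1.** *The map $u\mapsto y(u)$ is of class $C^\infty$ from $\overline U$ to $\mathbb W$. Its second derivative takes values in $W$, and*

$$|y''(u)(v,\tilde v)|_W\le\Gamma(\|y(u)\|)\,|v|_U|\tilde v|_U. \tag{10}$$

*The reduced cost $\hat J(u)=j(y(u))+J_3(u)$ is of class $C^2$, and $\hat J''$ is locally Lipschitz.*

*Proof.* The map $\Phi^{-1}\circ y_L$ is smooth into $X$. By (8) and (4) it is then smooth into $\mathbb W$. Write

$$y=y(u),\qquad g=y'(u)v,\qquad\tilde g=y'(u)\tilde v,\qquad h=y''(u)(v,\tilde v).$$

Differentiating (8) gives

$$g=Lv+2N(y,g),\qquad h=2N(y,h)+2N(g,\tilde g). \tag{11}$$

In particular $h\in W$. With $M=M(c\|y\|)$, (4) and (5) give

$$\|g\|\le M\ell|v|_U,\qquad\|h\|\le cM\|g\|\|\tilde g\|,\qquad|h|_W\le c\|y\|\|h\|+c\|g\|\|\tilde g\|.$$

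These estimates, and the analogue of the first for $\tilde g$, prove (10). By the chain rule, $\hat J$ is of class $C^2$ and

$$\hat J''(u)(v,\tilde v)=j''(y)(g,\tilde g)+j'(y)h+J_3''(u)(v,\tilde v). \tag{12}$$

Each of $j''(y(u))$, $j'(y(u))$, $y'(u)$, $y''(u)$ and $J_3''(u)$ is locally Lipschitz in $u$. Hence so is $\hat J''$. $\square$

The proof of the main theorem continues in Section 4. Here we add the boundary formulas by which a Newton step is evaluated. For the rest of this section let $\partial\Omega$ be of class $C^2$, with outer normal $n$. Put

$$H^{2,1}=L^2(V\cap H^2(\Omega)^2)\cap H^1(H),\qquad\Pi=\Big\{\chi\in L^2(H^1(\Omega)):\int_\Omega\chi\,dx=0\ \text{for a.e. }t\Big\}.$$

We need the regularity theorem for the Stokes system [T, Chapter III, Proposition 1.2]. We state it backwards in time, with the gradient part of the force absorbed in the pressure.

**(F3)** The space $H^{2,1}$ embeds continuously in $C(V)$, and $(w,\chi)\mapsto(-w_t-\nu\Delta w+\nabla\chi,\ w(T))$ is an isomorphism of $H^{2,1}\times\Pi$ onto $L^2(Q)^2\times V$.

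By (F2), $D$ is therefore bounded from $H^{2,1}$ to $L^4(Q)^{2\times2}$.

**Lemma 3.2.** *Let $\partial\Omega$ be $C^2$, $y\in X$, $f\in L^2(Q)^2$ and $w_T\in V$. There is a unique $(w,\chi)\in H^{2,1}\times\Pi$ with*

$$-w_t-\nu\Delta w-2D(w)y+\nabla\chi=f,\qquad w(T)=w_T. \tag{13}$$

*For all $\psi\in\mathbb W$ with $\psi(0)=0$,*

$$(f,\psi)_Q+(w_T,\psi(T))=\langle\mathcal S\psi,w\rangle-2(D(w)y,\psi)_Q-(\nu\partial_nw-\chi n,\tau\psi)_\Sigma. \tag{14}$$

*Proof.* Let $E(f,w_T)$ be the velocity given by (F3), and define $KG=D(E(2Gy,0))$ for $G\in L^4(Q)^{2\times2}$. The relations $G=D(w)$ and $w=E(f+2Gy,w_T)$ put the solutions of (13) in bijection with those of

$$(\mathrm{Id}-K)G=D(E(f,w_T)).$$

If $G=1_IG$, then $KG$ vanishes to the right of $I$, and $\|KG\|\le C\|1_Iy\|\|G\|$ by Hölder's inequality. Lemma 1.1 with time reversed gives existence and uniqueness.

To obtain (14), multiply (13) by $\psi$, apply Green's formula in space, and use

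$$-(w_t,\psi)_Q=\langle\psi_t,w\rangle-(w(T),\psi(T)).$$

For $w\in C^1([0,T];V)$ this identity is the product rule. It extends to $L^2(V)\cap H^1(H)$ by density. $\square$

Below, a derivative of $J_1$ or $J_2$ is said to lie in a function space if it is given by the $L^2$ product with an element of that space.

**Theorem 3.3.** *Let $\partial\Omega$ be $C^2$, $u\in\overline U$ and $y=y(u)$. Assume $J_1'(y)\in L^2(Q)^2$ and $J_2'(y(T))\in V$. Let $(\lambda,\mu)$ solve (13) with $f=-J_1'(y)$ and $w_T=-J_2'(y(T))$. Then, as functionals on $U_0$,*

$$\hat J'(u)=B^*(\nu\partial_n\lambda-\mu n)+J_3'(u).$$

*Let also $v\in U_0$ and $g=y'(u)v$, and assume $J_1''(y)g\in L^2(Q)^2$ and $J_2''(y(T))g(T)\in V$. Let $(w,\chi)$ solve (13) with $f=2D(\lambda)g-J_1''(y)g$ and $w_T=-J_2''(y(T))g(T)$. Then, as functionals on $U_0$,*

$$\hat J''(u)v=B^*(\nu\partial_nw-\chi n)+J_3''(u)v.$$

*Proof.* Let $\tilde g$ and $h$ be as in the proof of Proposition 3.1. Both vanish at $t=0$, and $\tau\tilde g=B\tilde v$, $\tau h=0$. Apply (14) to $(\lambda,\mu)$, first with $\psi=\tilde g$ and then with $\psi=h$. By (3), (9) and (11),

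$$j'(y)\tilde g=(\nu\partial_n\lambda-\mu n,B\tilde v)_\Sigma,\qquad j'(y)h=-2(D(\lambda)g,\tilde g)_Q .$$

The first identity is the gradient formula. Since $D(\lambda)$ and $g$ lie in $L^4(Q)$, their product lies in $L^2(Q)^2$, so $(w,\chi)$ exists. Applying (14) to it with $\psi=\tilde g$ gives

$$j''(y)(g,\tilde g)-2(D(\lambda)g,\tilde g)_Q=(\nu\partial_nw-\chi n,B\tilde v)_\Sigma .$$

The Hessian formula now follows from (12). $\square$

**Remark 3.4.** The adjoint operator in [HK2] contains

$$(\nabla y)^Tw-(y\cdot\nabla)w=-2D(w)y+\nabla(y\cdot w).$$

Passing between the two forms changes the pressure by a product that vanishes on $\Sigma$ and by a function of $t$. Neither affects the boundary formulas, because $B\tilde v$ has zero flux. Thus Theorem 3.3 contains the gradient formula of [HK2, Theorem 3.4], without the extra regularity of $y$ assumed there.

The Hessian formula is an amended form of [HK2, Theorem 3.6], not its literal statement. The data in equation (45) of that paper have the opposite sign, and its terminal value lacks the factor $g(T)$. We assume $J_2''(y(T))g(T)\in V$, which is necessary for $w\in H^{2,1}$, in place of $J_2''(y(T))\in\mathcal L(V)$. Hypothesis (H3) of [HK2] is not needed.

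## 4 The Second Order Condition and Newton's Method

In this section $\Omega$ is again only Lipschitz, and the standing assumptions are (A1) and (A2). Of Section 3 we use only Proposition 3.1 and formula (12). As in [HK2], $|J_1'(y)|_{L^2(V^*)}$ is the norm of the restriction of $J_1'(y)$ to $L^2(V)$.

**Theorem 4.1.** *Let $u^*$ be a local solution of $(P)$, with state $y^*$. Suppose that $J_1''(y^*)$ and $J_2''(y^*(T))$ are positive semidefinite, and that $J_3''(u^*)(v,v)\ge\bar\kappa|v|_U^2$ on $U_0$ for some $\bar\kappa>0$. Suppose that the residual*

$$\rho=|J_1'(y^*)|_{L^2(V^*)}+|J_2'(y^*(T))|_{\mathbb H}$$

*is so small that $\Gamma(\|y^*\|)\,\rho<\bar\kappa$. Then there is $\kappa>0$ such that, for all $u$ in a neighborhood of $u^*$ in $\overline U$,*

$$\hat J''(u)(v,v)\ge\kappa|v|_U^2\qquad\text{for all }v\in U_0. \tag{15}$$

*Proof.* For $h\in W$ we have $|j'(y^*)h|\le\rho|h|_W$. Since $j''(y^*)$ is positive semidefinite, (10) and (12) give

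$$\hat J''(u^*)(v,v)\ge\big(\bar\kappa-\Gamma(\|y^*\|)\rho\big)|v|_U^2 .$$

Let $\kappa$ be half of the constant in parentheses. Continuity of $\hat J''$ gives (15). $\square$

**Algorithm 4.2** (Newton's method). Start from $u^0\in\overline U$. For $k=0,1,\dots$:

1. Find $v^k\in U_0$ with $\hat J''(u^k)v^k=-\hat J'(u^k)$ in $U_0^*$.
2. Put $u^{k+1}=u^k+v^k$.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.1 there is a ball $\mathcal U\subset\overline U$ centered at $u^*$ that contains no other stationary point of $\hat J$, and hence no other solution of $(P)$. For every $u^0\in\mathcal U$, the iterates of Algorithm 4.2 are well defined, remain in $\mathcal U$, and converge quadratically to $u^*$.*

*Proof.* Choose $\Lambda>0$ and $0<r\le\kappa/\Lambda$ such that, on $\mathcal U=\{u\in\overline U:|u-u^*|_U<r\}$, inequality (15) holds and $\hat J''$ is $\Lambda$-Lipschitz. Let $u\in\mathcal U$ and $e=u-u^*$. Since $\hat J'(u^*)=0$,

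$$\hat J'(u)=\int_0^1\hat J''(u^*+se)\,e\,ds. \tag{16}$$

Thus $\hat J'(u)e\ge\kappa|e|_U^2$, so $u$ is stationary only if $u=u^*$.

By (15) and the Lax–Milgram lemma, $\hat J''(u):U_0\to U_0^*$ has an inverse of norm at most $1/\kappa$. The Newton successor $u^+$ of $u$ is therefore defined, and (16) gives

$$\hat J''(u)(u^+-u^*)=\int_0^1\big(\hat J''(u)-\hat J''(u^*+se)\big)e\,ds .$$

Consequently

$$|u^+-u^*|_U\le\frac{\Lambda}{2\kappa}|u-u^*|_U^2\le\frac12|u-u^*|_U .$$

In particular $u^+\in\mathcal U$, and induction completes the proof. $\square$
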